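# Large-Time Complexity of the Optimal Filter for Dissipative Nonlinear Signals with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear detectable model with Gaussian noise, the optimal filter approaches the Gaussian manifold, and finitely many numbers describe it at large times. We ask how much memory is needed when the dynamics are nonlinear. We work in discrete time, with a dissipative signal in $\mathbb R^d$, linear and possibly partial observations, nondegenerate additive Gaussian noise, and an initial law with Gaussian tails. Put $L=\log(1/\varepsilon)$.

First, for every such model we construct a recursive algorithm that stores $O(L^{2-1/(d+1)})$ bits and has expected total variation error at most $\varepsilon$ at all times. Second, we show that this exponent is sharp. Add any nonzero, bounded, compactly supported nonlinearity to a stable, invertible, minimal linear model. Then, for all amplitudes outside a set of Hausdorff dimension zero, every algorithm needs at least $L^{2-1/(d+1)}/\log L$ bits for small $\varepsilon$. Third, we show that the mean-field ensemble Kalman filter can be asymptotically accurate only if the stationary observed process is Gaussian. Constants depend on the model, and running time is not counted.

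## 1. Introduction

The optimal filter is the conditional law of the current state of a system, given all observations so far. An algorithm that runs indefinitely cannot keep all those observations. It must carry a bounded summary, and the size of that summary limits its accuracy.

Hoffmann, Park and Stuart [17] showed that in linear detectable models the mean-field ensemble Kalman filter (MFEnKF) contracts towards the Gaussian manifold. In continuous time they deduced that it merges with the optimal filter. So an algorithm can succeed at large times by representing only those distributions that the optimal filter eventually visits. They close by asking for a description of the large-time behavior of the optimal filter in nonlinear models, as a guide to designing algorithms. This paper measures the size of the set of distributions visited.

We consider the model
$$
X_{n+1}=\Psi(X_n)+\xi_{n+1},\qquad Y_{n+1}=HX_{n+1}+\eta_{n+1},\qquad X_0\sim\nu, \tag{1.1}
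$$
with $X_n\in\mathbb R^d$ and $Y_n\in\mathbb R^k$. The vectors $X_0$, $\xi_n\sim N(0,\Sigma)$ and $\eta_n\sim N(0,\Gamma)$ are independent. Throughout, the noise is nondegenerate, $\Psi$ is dissipative, and $\nu$ has Gaussian tails (Assumption 1.1). We write
$$
L=\log(1/\varepsilon),\qquad \gamma=2-\frac1{d+1}.
$$

In a stable linear-Gaussian model, accuracy $\varepsilon$ costs $O(L)$ bits, since only the Kalman mean must be stored. For nonlinear models there are two standard strategies. Expanding the density in a fixed basis costs $O(L^{d+1})$ bits. Keeping the last $O(L)$ observations costs $O(L^2)$ bits. Neither is optimal. Our contributions are as follows.

- **(C1)** For every model as above, $O(L^\gamma)$ bits suffice, uniformly in time (Theorem 2.4).
- **(C2)** For every nonzero, bounded, compactly supported perturbation of a stable, invertible, minimal linear model, and all amplitudes outside a set of Hausdorff dimension zero, $L^\gamma/\log L$ bits are necessary. For any $H\ne0$, maps obeying this lower bound are dense among all dissipative maps (Theorem 3.7 and Remark 3.8).
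- **(C3)** A filter whose mean is affine in the newest observation, such as the MFEnKF, can be asymptotically accurate only if the stationary process $(HX_n)$ is Gaussian. This holds however much memory it uses (Theorem 4.1).

Sections 1.1 and 1.2 fix the notation and setting. Section 1.3 explains the results, and Section 1.4 discusses earlier work. Sections 2, 3 and 4 prove (C1), (C2) and (C3). Two standard analytic estimates are proved in Appendix A.

### 1.1. Notation

We identify measures with their densities, and write $\|\cdot\|_1$ for the total variation norm. The bounded-Lipschitz distance $d_{BL}$ is defined by test functions with supremum and Lipschitz constant at most one. Thus $d_{BL}(\mu,\mu')\le\|\mu-\mu'\|_1$.

The Euclidean norm is $|\cdot|$, the largest modulus of a coordinate is $|\cdot|_\infty$, and $B_R$ is the centered ball of radius $R$. The singular values of a compact operator are $s_1\ge s_2\ge\cdots$. Positive constants $c,C$ depend on the model and may change from line to line. The accuracy $\varepsilon$ is always sufficiently small.

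### 1.2. Setting

**Assumption 1.1.** We have $\Sigma,\Gamma\succ0$, and $\int e^{\kappa_0|x|^2}d\nu<\infty$ for some $\kappa_0>0$. The map $\Psi$ is Borel and *dissipative*: $|\Psi(x)|\le a|x|+b$ for some $a<1$ and $b<\infty$.

The fixed-time flow maps of the Lorenz 63 and Lorenz 96 systems are dissipative in this sense. After a linear change of the observation variable, we may and do take $\Gamma=I$.

#### 1.2.1. Filtering distributions

Let $q(x,\cdot)$ be the density of $N(\Psi(x),\Sigma)$, and set
$$
\mathsf P\mu=\int q(x,\cdot)\,\mu(dx),\qquad G_y(x)=(2\pi)^{-k/2}e^{-(y-Hx)\cdot(y-Hx)/2},\qquad \mathsf T_y=G_y\mathsf P .
$$
For a string $y=(y_1,\dots,y_m)$ put $\mathsf T_y=\mathsf T_{y_m}\cdots\mathsf T_{y_1}$. Then $\int\mathsf T_y\mu$ is the density of the first $m$ observations under the prior $\mu$. The posterior is
$$
\Phi(\mu;y)=\frac{\mathsf T_y\mu}{\int\mathsf T_y\mu},
$$
and the optimal filter is $\bar\pi_n=\Phi(\nu;Y_1,\dots,Y_n)$.

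#### 1.2.2. Two measures of complexity

A *$B$-bit algorithm* has a state $z_n$ in a set of at most $2^B$ elements. The state $z_n$ is a Borel function of $(n,z_{n-1},Y_n)$. The output is a probability measure $\pi_n$ determined by $(n,z_n)$.

**Definition 1.2.** The *memory* $\mathsf M(\varepsilon)$ is the least $B$ for which some $B$-bit algorithm satisfies
$$
\sup_n\mathbb E\|\pi_n-\bar\pi_n\|_1\le\varepsilon .
$$
The *description length* $\mathsf Q(\varepsilon)$ is the least $B$ for which there are deterministic sets $\mathcal C_n$, each of at most $2^B$ probability measures, with
$$
\liminf_{n\to\infty}\mathbb E\,d_{BL}(\bar\pi_n,\mathcal C_n)\le\varepsilon .
$$

Clearly $\mathsf Q\le\mathsf M$. We bound $\mathsf M$ from above and $\mathsf Q$ from below. The lower bound therefore applies even to methods that read the whole observation record before choosing their $B$ bits.

### 1.3. Summary of Main Results

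#### 1.3.1. Contribution (C1)

One prediction step has singular values at most $Ce^{-cj^{1/d}}$. A product of $m$ filtering steps is much more compressible: to accuracy $\varepsilon$ it has rank $O((L/m)^d)$. Its range depends on the $m$ observations, so we store them, together with the coordinates of the filter in that range. This takes
$$
O\big(m+(L/m)^d\big)
$$
numbers of $O(L)$ bits each. The best choice is $m\approx L^{d/(d+1)}$.

Equivalently, $N$ such numbers give error $\exp(-cN^{1+1/d})$. This is faster than exponential in every dimension.

#### 1.3.2. Contribution (C2)

For the models in (C2) we prove
$$
\frac{L^{\gamma}}{\log L}\le\mathsf Q(\varepsilon)\le\mathsf M(\varepsilon)\le CL^{\gamma}. \tag{1.2}
$$

The proof starts from the linear theory. Since the Kalman filter remembers only its mean, many changes to past data leave it unchanged. We show that, to first order in the amplitude, a nonlinearity makes $r$ such changes move the filter in $r$ independent directions. The corresponding determinant is at least $\exp(-Cr^{2+1/d}\log r)$.

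Subharmonicity carries this estimate to almost all amplitudes, however large. A volume argument then converts it into a bound on $\mathsf Q$.

#### 1.3.3. Contribution (C3)

The MFEnKF carries an entire probability measure, so (1.2) does not by itself limit its accuracy. Its restriction is the affine analysis step. Theorem 4.1 shows that such a step can be asymptotically exact only for a Gaussian observed process. When $H$ is injective, this forces $\Psi$ to be affine almost everywhere.

### 1.4. Literature

Merging of linear filters with non-Gaussian initial laws goes back at least to Ocone and Pardoux [27]. Nguyen and Park [26] proved strong quantitative versions, which are used in [17]. Calvello, Monmarché, Stuart and Vaes [5] bound the finite-time error of the ensemble Kalman filter in near-linear models. Jorgensen and Marzouk [18] characterize the laws for which one ensemble Kalman update is exact. The one-step fact behind (C3), that an affine posterior mean forces a Gaussian prior, is classical [8].

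Nonexistence of exact finite-dimensional filters was established for the cubic sensor by Hazewinkel, Marcus and Sussmann [14], and more generally by Chaleyat-Maurel and Michel [6]. Emerson [10] uses ranks of response matrices for the same purpose in quantum filtering, and also studies finite accuracy. Nonexistence alone gives no growth rate for the memory.

For finite hidden Markov chains, the stationary law of the filter was introduced by Blackwell [3]. There $O(L)$ bits suffice under positivity assumptions; see Marzen and Crutchfield [23], and Feng and Meng [11]. For continuous states, Bishop and Bonilla [2] study approximation by recurrent networks.

The fixed-basis count comes from spectral methods [22] and entropy bounds for Gaussian mixtures [12]. Finite observation windows are analyzed in [19], and a similar count bounds the entropy of attractors of nonautonomous equations [7]. For (1.1) we know of no earlier general upper bound of order $o(L^2)$, and no earlier lower bound of order $L^{1+c}$.

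Several of our tools are borrowed. The exchange argument in Lemma 2.3 is that of Kleptsyna and Veretennikov [21]; see also [9]. Exterior powers of filtering operators appear in Atar and Zeitouni [1]. Subharmonicity in a parameter was used by Herman [15], and our statement along line segments is modeled on Pérez-Marco [28]. The reduction of a multivariate small-value estimate to rays is due to Brudnyi and Ganzburg [4].

## 2. A Filter with a Moving Basis

We first show that products of filtering operators have low approximate rank. We then record that the filter forgets old data, and combine the two facts into an algorithm. Assumption 1.1 is in force from now on.

### 2.1. Products of Filtering Operators

Let $\mathcal H=L^2(e^{2\kappa|x|^2}dx)$, where $\kappa\in(0,\kappa_0]$ is small. This space embeds continuously in $L^1$.

**Lemma 2.1.** *For all sufficiently small $\kappa$, the operator $\mathsf P$ is compact on $\mathcal H$, and*
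$$
s_j(\mathsf P)\le Ce^{-cj^{1/d}},\qquad \|\mathsf P\mu\|_{\mathcal H}\le C\int e^{\kappa|x|^2}d|\mu|,\qquad \sup_n\mathbb Ee^{\kappa|X_n|^2}<\infty .
$$
*Suppose that $\Psi_t$ depends affinely on $t$ and is dissipative for $t$ in a compact interval. Then one $\kappa$ serves for the whole interval, and $t\mapsto\mathsf P$ extends holomorphically to a complex neighborhood of it.*

*Proof.* See Appendix A. ∎

**Lemma 2.2.** *Let $\mathsf S$ be a product of $m$ operators of the form $f\,\mathsf P f'$, where $f,f'$ are multiplications by functions bounded by one. Then*
$$
s_K(\mathsf S)\le\exp\big(Cm-cmK^{1/d}\big)\qquad\text{for all }K\ge1 .
$$

*Proof.* The product $s_1\cdots s_K$ is the norm of the $K$th exterior power, so it is submultiplicative [13]. Hence
$$
s_K(\mathsf S)^K\le\prod_{j\le K}s_j(\mathsf S)\le\Big(\prod_{j\le K}s_j(\mathsf P)\Big)^m\le\exp\big(CmK-cmK^{1+1/d}\big).\qquad∎
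$$

### 2.2. Forgetting

Let $\nu_s$ be the law of $X_s$, and put $\bar\pi_{s,n}=\Phi(\nu_s;Y_{s+1},\dots,Y_n)$.

**Lemma 2.3.** *We have $\mathbb E\|\bar\pi_n-\bar\pi_{s,n}\|_1\le Ce^{-c(n-s)}$ for all $s<n$.*

*Proof.* Write $Y=(Y_{s+1},\dots,Y_n)$. By the Markov property and convexity, it suffices to bound $\mathbb E\|\mathrm{Law}(X_n|X_s,Y)-\bar\pi_{s,n}\|_1$. Let $X'$ be a conditionally independent copy of $(X_s,\dots,X_n)$ given $Y$. The last quantity equals
$$
\mathbb E\big[\varphi(Y,X_s,X_n)-\varphi(Y,X_s,X'_n)\big] \tag{2.1}
$$
for some measurable $\varphi$ with $|\varphi|\le1$.

Given $Y$, the law of the pair of paths is proportional to
$$
\nu_s(dx_s)\,\nu_s(dx_s')\prod_{j=s+1}^n q(x_{j-1},x_j)\,q(x'_{j-1},x'_j)\,G_{Y_j}(x_j)\,G_{Y_j}(x'_j)\,dx_j\,dx_j' .
$$
Fix a ball $B_R$, and let $q_->0$ be the infimum of $q$ on $B_R\times B_R$. Split each factor $q\,q$ into
$$
q_-^2\,\mathbf 1\{x_{j-1},x_j,x'_{j-1},x'_j\in B_R\}
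$$
and a nonnegative remainder. Then expand the product.

A term that contains the first part at index $j$ is invariant under exchanging the two paths from time $j$ onwards. This exchange reverses the sign of the integrand in (2.1), so the term contributes zero. Only the product of the remainders survives. As $q$ is bounded, (2.1) is at most $2\,\mathbb E(1-c)^N$. Here $N$ counts the indices at which all four points lie in $B_R$.

Each of $X,X'$ has the law of the signal. By dissipativity,
$$
(1-a)\sum_{j=s}^n|X_j|\le|X_s|+\sum_{j=s+1}^n(b+|\xi_j|).
$$
The right side is at most $C(n-s)$, except with probability $Ce^{-c(n-s)}$. For large $R$, each path then lies outside $B_R$ at most $(n-s)/8$ times, so $N\ge(n-s)/2$. ∎

### 2.3. The Algorithm

**Theorem 2.4.** *Under Assumption 1.1, $\mathsf M(\varepsilon)\le CL^{\gamma}$. The algorithm stores $O(L^{d/(d+1)})$ numbers of $O(L)$ bits each.*

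*Proof.* **Step 1: restarts.** Choose $M=O(L)$ so that the bound in Lemma 2.3 is at most $\varepsilon/2$ when $n-s\ge M$. Start a new copy of the procedure below at each multiple $s$ of $M$, and run it for $2M$ steps. At time $n$, report the copy whose age lies in $[M,2M)$, or the first copy if $n<M$.

Only two copies are needed at once. It suffices to approximate $\bar\pi_{s,s+j}$ within $\varepsilon/2$ for $j\le2M$.

**Step 2: rounding the data.** Let $\sigma_j(y)=\mathsf T_y\nu_s$ for strings $y$ of length $j$. By Lemma 2.1 we can choose $R=C\sqrt L$ so that all states and observations during the run have norm at most $R$, except with probability $\varepsilon^2$. Let $[y]$ denote rounding to the grid $\varepsilon^3\mathbb Z^k$, and put
$$
\widehat{\mathsf T}_y=\mathbf 1_{\{|y|\le R\}}\,G_{[y]}\,\mathsf P\,\mathbf 1_{B_R}.
$$
For every $x$ we have $\int_{|y|\le R}|G_y(x)-G_{[y]}(x)|\,dy\le\varepsilon^2$. Hence every signed measure $\mu$ satisfies
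$$
\int\|\widehat{\mathsf T}_y\mu\|_1\,dy\le(1+\varepsilon^2)\|\mu\|_1 . \tag{2.2}
$$
Extend $\widehat{\mathsf T}_y$ to strings by composition. Telescoping gives
$$
\int\|\sigma_j(y)-\widehat{\mathsf T}_y\nu_s\|_1\,dy\le CM\varepsilon^2 .
$$

**Step 3: compressing one block.** Put $m=\lceil L^{d/(d+1)}\rceil$ and $K=\lceil(C_1L/m)^d\rceil$, so that $K=O(m)$. Let $y$ be a string of length $m$, and let $\|\mu\|_1\le1$.

By Lemma 2.1, the first factor of $\widehat{\mathsf T}_y$ maps $\mu$ to an element of $\mathcal H$ of norm at most $e^{CL}$. Apply Lemma 2.2 to the product of the other $m-1$ factors. For large $C_1$, the function $\widehat{\mathsf T}_y\mu$ is within $\varepsilon^4$ in $\mathcal H$ of its projection on the first $K$ left singular vectors of that product.

These vectors depend only on the rounded string $[y]$, and the $K$ coefficients are at most $e^{CL}$ in modulus. Round each coefficient to $O(L)$ bits. This gives a function $\mathsf R_y(\mu)$ with
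$$
\|\mathsf R_y(\mu)-\widehat{\mathsf T}_y\mu\|_1\le\varepsilon^3 ,
$$
which is described by $O((m+K)L)$ bits.

Set $\mathsf R_y(\mu)=0$ if some observation has norm greater than $R$. The remaining strings have volume at most $(CR)^{km}\le1/\varepsilon$. Therefore
$$
\int\|\mathsf R_y(\mu)-\widehat{\mathsf T}_y\mu\|_1\,dy\le\varepsilon^2. \tag{2.3}
$$

**Step 4: the recursion.** Start from $\tilde\sigma_0=\nu_s$. Across each complete block $y$ of $m$ observations, replace $\tilde\sigma$ by
$$
\|\tilde\sigma\|_1\,\mathsf R_y\big(\tilde\sigma/\|\tilde\sigma\|_1\big),
$$
keeping zero at zero. Within a block, apply the operators $\widehat{\mathsf T}_{y_j}$ exactly. Output the normalized positive part $\pi$ of $\tilde\sigma_j$, or a fixed measure if that part vanishes.

Positive scalar factors do not affect the output. So the algorithm stores only the last value of $\mathsf R$ and the rounded observations of the current block. This is $O(mL)=O(L^\gamma)$ bits.

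By (2.2), (2.3) and telescoping, $\int\|\sigma_j-\tilde\sigma_j\|_1\,dy\le CM\varepsilon^2$. Since $\sigma_j\ge0$,
$$
\|\sigma_j\|_1\,\Big\|\pi-\frac{\sigma_j}{\|\sigma_j\|_1}\Big\|_1\le2\|\sigma_j-\tilde\sigma_j\|_1 .
$$
The function $\|\sigma_j(y)\|_1$ is the density of the observations. Integrating in $y$ gives $\mathbb E\|\pi-\bar\pi_{s,s+j}\|_1\le CM\varepsilon^2\le\varepsilon/2$. ∎

**Remark 2.5.** The proof is unchanged if $Hx$ is replaced by a Borel observation function of at most linear growth. If $\nu$ is invariant, the algorithm depends on $n$ only through a counter modulo $2M$.

## 3. Sharpness of the Exponent

Section 3.1 supplies a reference prior, near which the filter returns with positive probability. Section 3.2 estimates the response of the filter to its data at first order in the nonlinearity. Section 3.3 extends that estimate to large nonlinearities, and Section 3.4 deduces the lower bound.

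**Assumption 3.1.** The matrix $A$ is invertible and $\|A\|<1$. The pair $(H,A)$ is observable. The pair $(A,VH^T)$ is controllable, where $V=AVA^T+\Sigma$. The map $g:\mathbb R^d\to\mathbb R^d$ is Borel, bounded, compactly supported, and not almost everywhere zero.

Every matrix of spectral radius less than one has norm less than one in suitable coordinates. The two rank conditions are what we mean by a *minimal* linear model. They hold automatically when $H$ is injective. We write
$$
\Psi_\theta(x)=Ax+\theta g(x).
$$

### 3.1. Preliminaries

For any dissipative $\Psi$, the one-step operator $\mathsf T_0$ is compact on $\mathcal H$ and has a strictly positive kernel. By Jentzsch's theorem [29, Theorem V.6.6], its spectral radius $\lambda>0$ is a simple eigenvalue, and the rest of its spectrum lies in a smaller disc. The eigenfunction $\rho=\rho_\Psi$ and the left eigenfunctional $\chi$ are strictly positive. We normalize them by $\int\rho=\chi(\rho)=1$.

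Thus $\rho$ is the steady state of the filter when all observations are zero. Along the affine families of Lemma 2.1, it depends holomorphically on the parameter near the real interval [20, Chapter VII].

**Lemma 3.2.** *There are $\delta_0>0$, $\vartheta\in(0,1)$, and an $\mathcal H$-bounded set $\mathcal K\ni\rho$ of probability densities, such that $\mathbb P(\bar\pi_n\in\mathcal K)\ge\frac12$ for all $n\ge1$ and the following holds. Let $\delta\le\delta_0$, and let $y'$ be a complex string of length $M$ with $|y'|_\infty\le2\delta$. Then*
$$
\|\lambda^{-M}\mathsf T_{y'}\rho\|_{\mathcal H}\le Ce^{C\delta M}.
$$
*If $y'$ is real and $\pi\in\mathcal K$, then also*
$$
\lambda^{-M}\!\int\mathsf T_{y'}\pi\ge ce^{-C\delta M},\qquad\|\Phi(\pi;y')-\Phi(\rho;y')\|_{\mathcal H}\le C\vartheta^M,\qquad\|\Phi(\rho;y')-\rho\|_{\mathcal H}\le C\delta .
$$
*The constants do not depend on $\delta$ or $M$.*

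*Proof.* Let $p_n$ be the conditional density of $Y_n$ given the earlier observations. Lemma 2.1 gives
$$
\|\bar\pi_n\|_{\mathcal H}\le \frac{C\,\bar\pi_{n-1}(e^{\kappa|x|^2})}{p_n(Y_n)}.
$$
The numerator has bounded expectation. Also $\mathbb P(p_n(Y_n)<t)\le\mathbb P(|Y_n|>R)+CR^kt$ for all $R,t>0$. So we may take for $\mathcal K$ the probability densities in a large ball of $\mathcal H$. This set is weakly compact, so $\chi\ge c$ on it.

Choose an equivalent norm in which $\lambda^{-1}\mathsf T_0$ has norm one and is a strict contraction on $\ker\chi$. The map $y\mapsto\mathsf T_y$ is entire, so $\|\mathsf T_y-\mathsf T_0\|\le C\delta$ for $|y|_\infty\le2\delta$. This gives the first estimate.

Let $\mathcal S$ be a ball about $\rho$ in the hyperplane $\{\chi=1\}$, large enough to contain $\pi/\chi(\pi)$ for all $\pi\in\mathcal K$. On $\mathcal S$, the map
$$
f\mapsto\mathsf T_yf/\chi(\mathsf T_yf)
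$$
is $C\delta$-close in $C^1$ to the contraction $f\mapsto\rho+\lambda^{-1}\mathsf T_0(f-\rho)$. For small $\delta_0$ it therefore maps $\mathcal S$ into itself with a Lipschitz constant $\vartheta<1$. It moves $\rho$ by at most $C\delta$, and $\chi(\mathsf T_yf)\ge\lambda(1-C\delta)$.

Finally, $c\le\int f\le C$ for nonnegative $f\in\mathcal S$, again by weak compactness. So we can pass from normalization by $\chi$ to normalization by mass. The remaining estimates follow by iteration. ∎

We use the test functions
$$
\varphi_\zeta(x)=e^{\zeta\cdot x-|x|^2/2},\qquad\zeta\in[0,1]^d ,
$$
which are uniformly bounded and uniformly Lipschitz. Let $\pi$ range over an $\mathcal H$-bounded set of probability densities, and let $y$ be a real string of length $m$ with bounded entries. Then
$$
e^{-Cm}\le\int\varphi_0\,\mathsf T_y\pi\le\int\mathsf T_y\pi\le1 . \tag{3.1}
$$
Indeed, $\pi$ gives mass at least $\frac12$ to a fixed ball, and each step retains a fixed fraction of the mass in that ball.

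We also need a form of Cartan's estimate.

**Lemma 3.3.** *Let $\Omega\subset\mathbb C$ be open and connected, and let $E\subset\Omega$ be compact. Let $\mu$ be a probability measure on $E$ that gives mass at most $Ct^\beta$ to each disc of radius $t$, for some $\beta>0$. Suppose that $f$ is holomorphic, $|f|\le e^\Lambda$ on $\Omega$, and $\sup_E|f|\ge e^{-\Lambda}$, where $\Lambda>0$. Then*
$$
\mu\{|f|\le e^{-t\Lambda}\}\le Ce^{-ct}\qquad(t>0),
$$
*with constants independent of $f$ and $\Lambda$.*

*Proof.* See Appendix A. ∎

### 3.2. Changes of the Data That the Kalman Filter Cannot See

Let $\mathcal B$ be the space of finitely supported pairs $(y_j,u_j)_{j\in\mathbb Z}$ that satisfy
$$
p_j-A^Tp_{j+1}=H^T(y_j-Hu_j),\qquad p_j:=\Sigma^{-1}(u_j-Au_{j-1}). \tag{3.2}
$$
These are the normal equations for the conditional mean $u$ of the signal path in the linear model. Adding such a $y$ to the data changes that mean only on a bounded interval. The space $\mathcal B$ is invariant under time shifts.

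**Lemma 3.4.** *Under Assumption 3.1, the map $\mathcal B\to\mathbb R^{2d}$ given by $(u_0,p_1)$ is onto.*

*Proof.* Consider the control system
$$
p_{j+1}=A^{-T}(p_j-H^Tv_j),\qquad w_j=Aw_{j-1}+VH^Tv_j .
$$
Both blocks are controllable and their spectra are disjoint, so the joint system is controllable. A finitely supported control can therefore take it from zero to any prescribed $(p_1,w_0)$ and then back to zero.

Put $u_j=VA^Tp_{j+1}+w_j$ and $y_j=v_j+Hu_j$. Then
$$
u_j-Au_{j-1}=(V-AVA^T)p_j=\Sigma p_j ,
$$
so (3.2) holds. The pair $(u_0,p_1)$ can be prescribed freely. ∎

Next we define the determinant that measures the response of the filter. Take strings $y,e_1,\dots,e_r$ of length $m$, and points $\zeta_0=0,\zeta_1,\dots,\zeta_r\in[0,1]^d$. For $f\in\mathcal H$ put
$$
N_i(f,y)=\int\varphi_{\zeta_i}\,\mathsf T_yf,\qquad D(f,y)=\det\big[N_i,\ \partial_{e_1}N_i,\ \dots,\ \partial_{e_r}N_i\big]_{i=0}^r ,
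$$
where the derivatives act on $y$. Where $N_0\ne0$,
$$
\det\big[\partial_{e_l}(N_i/N_0)\big]_{i,l=1}^r=D/N_0^{r+1}. \tag{3.3}
$$

Suppose that $m\le Cr$, and that $y$ (possibly complex) and the $e_l$ have bounded entries. Then Cauchy's estimate gives
$$
|N_i|\le e^{Cr}\|f\|_{\mathcal H},\qquad|D|\le e^{Cr^2}\|f\|_{\mathcal H}^{r+1}. \tag{3.4}
$$
These bounds are locally uniform in the complex parameter of Lemma 2.1.

**Proposition 3.5.** *Suppose that Assumption 3.1 holds. For each $r\ge2$ one can choose a length $m\le Cr$, a real string $y^*$ with $|y^*|_\infty\le C$, points $\zeta_i$, and disjointly supported translates $e_1,\dots,e_r$ of one fixed nonzero string, with the following property. Put*
$$
D_r(\Psi)=D(\rho_\Psi,y^*),
$$
*computed with the dynamics $\Psi$. Then the coefficient of $\theta^r$ in the Taylor series of $D_r(\Psi_\theta)$ at zero has modulus at least $\exp(-Cr^{2+1/d}\log r)$.*

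*Proof.* **Step 1: the directions.** Let $g^*$ be a component of $g$ that is not almost everywhere zero. By Lemma 3.4, choose $e\in\mathcal B$ with $u_0(e)=0$, and with $p_1(e)$ the unit vector that selects $g^*$.

Suitable shifts $f_+,f_-$ of $e$ satisfy
$$
u_0(f_\pm)\ne0,\qquad u_j(f_+)=0\ \ (j>0),\qquad u_j(f_-)=0\ \ (j<0).
$$
Let $\mathcal V\subset\mathcal B$ be spanned by $e$, $f_+$, $f_-$, and $d$ elements whose values $u_0$ form a basis of $\mathbb R^d$. Fix a norm on $\mathcal V$. Fix an even integer $\tau$ such that all elements of $\mathcal V$ are supported in $|j|\le\tau/2-2$.

Put $m=\tau(r+1)$. For $s=(s_1,\dots,s_r)\in\mathcal V^r$, shift $s_l$ to time $\tau l$ and add the results. This gives an element $(y,u)$ of $\mathcal B$ supported in $[2,m-2]$. Let $e_l$ be the data part of $e$, shifted to time $\tau l$.

**Step 2: first-order expansion.** At $\theta=0$ we have $\rho=N(0,C_\infty)$, where $C_\infty\succ0$ is the steady-state Kalman covariance. The path measure proportional to
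$$
\rho(x_0)\prod_{j=1}^m q(x_{j-1},x_j)\,G_{y_j}(x_j)\;\varphi_\zeta(x_m) \tag{3.5}
$$
is Gaussian, and its covariance does not depend on $(y,\zeta)$. Let $Z$ be the centered version, and put $C_j=\mathrm{Cov}(Z_j)$.

Since $\mathsf T_0\rho=\lambda\rho$, the backward transition density of $Z$ is proportional to $\rho(x_j)q(x_j,x_{j+1})$. Thus $Z_j$ is $\alpha Z_{j+1}$ plus independent noise with a fixed nondegenerate covariance. Here
$$
\alpha=C_\infty A^T(AC_\infty A^T+\Sigma)^{-1}
$$
is invertible. The density of $Z_j$ is $\rho$ times a log-concave Gaussian factor. Consequently, uniformly in $j$ and $r$,
$$
cI\preceq C_j\preceq C_\infty,\qquad W_j:=\mathrm{Cov}(Z_j,Z_m)=\alpha^{m-j}C_m,\qquad\|W_j\|\le C,\quad\|W_j^{-1}\|\le e^{Cr}.
$$

By (3.2), the mean of $x_j$ under (3.5) is $u_j+W_j\zeta$. The normal equations at $j=0$ and $j=m$ hold because $(y,u)$ vanishes near both ends. In particular $y$ determines $u$, so $e_l\neq0$.

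Let $S(\zeta,s)$ be the derivative of $\log\int\varphi_\zeta\mathsf T_y\rho_{\Psi_\theta}$ at $\theta=0$. Differentiating the factors in (3.5) gives
$$
S(\zeta,s)=S_0(\zeta)+\sum_{j=0}^{m-1}F_j\big(u_j+W_j\zeta,\ p_{j+1}+\Sigma^{-1}(W_{j+1}-AW_j)\zeta\big), \tag{3.6}
$$
where
$$
F_j(u,p)=\mathbb E\Big[g(Z_j+u)\cdot\big(p+\Sigma^{-1}(Z_{j+1}-AZ_j)\big)\Big].
$$
The term $S_0$ comes from differentiating $\rho_{\Psi_\theta}$. It does not depend on $s$, because $u_0=0$.

Each $F_j$ is affine in $p$. By Gaussian smoothing, its derivatives of any fixed order are bounded on bounded sets, uniformly in $j$ and $r$. Each summand in (3.6) involves at most one $s_l$. So $\partial_{e_l}S$ is a function $h_l(\zeta,s_l)$ of $\zeta$ and $s_l$ alone.

Since $u_m=0$,
$$
\frac{N_i}{N_0}=e^{\zeta_i\cdot C_m\zeta_i/2}\Big(1+\theta\big[S(\zeta_i,s)-S(0,s)\big]+O(\theta^2)\Big).
$$
By (3.1) and (3.3), for bounded $s_l$ the coefficient of $\theta^r$ in $D$ has modulus at least
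$$
e^{-Cr^2}\,\Big|\det\big[1,\ h_1(\zeta_i,s_1),\ \dots,\ h_r(\zeta_i,s_r)\big]_{i=0}^r\Big|. \tag{3.7}
$$

**Step 3: each column has many independent values.** Put $n=\lceil r^{1/d}\rceil$, $\Lambda_0=r^{1+1/d}$, and $\mathcal Z=\{0,\frac1n,\dots,1\}^d$. We claim that for every $l$, and every real measure $\mu$ on $\mathcal Z$ with $\|\mu\|_1=1$, there is $s_l\in\mathcal V$ with $|s_l|\le C$ and
$$
\Big|\int h_l(\zeta,s_l)\,\mu(d\zeta)\Big|\ge e^{-C\Lambda_0\log r}. \tag{3.8}
$$

Apply $\partial_{f_+}^2\partial_{f_-}^2$ in the variable $s_l$. Since $F_j$ is affine in $p$, the first factor kills all summands with $j>\tau l$. The second kills all those with $j<\tau l$. Write $W=W_{\tau l}$ and $w_\pm=u_0(f_\pm)$. What remains of the integral is $U(u_0(s_l))$, where
$$
U(u)=\int\psi(u+W\zeta)\,\mu(d\zeta),\qquad\psi=(w_+\cdot\nabla)^2(w_-\cdot\nabla)^2\big(g^**N(0,C_{\tau l})\big).
$$

The Fourier transform of $g^*$ is continuous and not identically zero. So $|\hat\psi|\ge c$ on a fixed ball, uniformly in $l$ and $r$. Moreover,
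$$
\hat U(\omega)=\hat\psi(\omega)\int e^{i\omega\cdot W\zeta}\mu(d\zeta).
$$
The last integral is a polynomial of degree at most $n$ in each of the variables $\exp(i(W^T\omega)_j/n)$. The moduli of its coefficients sum to one.

As $\omega$ ranges over the fixed ball, $W^T\omega/n$ covers a cube of side $e^{-Cr}$. Apply Lagrange interpolation at $n+1$ equally spaced points in each variable. It shows that the polynomial has modulus at least $e^{-Crn}$ somewhere on this cube. Hence
$$
\|U\|_{L^1}\ge\sup|\hat U|\ge e^{-C\Lambda_0}.
$$

Because $g$ has compact support, $U$ is entire and satisfies
$$
|U(u+iv)|\le Ce^{-c|u|^2+C|v|^2}.
$$
So $|U(u^*)|\ge e^{-C\Lambda_0}$ at some real $u^*$ with $|u^*|\le R:=C\sqrt{\Lambda_0}$.

Restrict $U$ to a line through $0$ and $u^*$. Take its Taylor polynomial $P$ of degree $J$, and bound the remainder by Cauchy's estimate at radius $8R$. Chebyshev's inequality $\sup_{[-R,R]}|P|\le(2R)^J\sup_{[-1,1]}|P|$ then gives
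$$
e^{-C\Lambda_0}\le(2R)^J\sup_{B_1}|U|+Ce^{CR^2}4^{-J}.
$$
Taking $J$ to be a large multiple of $\Lambda_0$ yields $\sup_{B_1}|U|\ge\omega_0:=e^{-C\Lambda_0\log r}$.

Thus the integral in (3.8) has a fourth derivative of size at least $\omega_0$ at some bounded $s_l$. Its fifth derivatives are bounded nearby. A fourth-order difference with step $c\omega_0$ shows that the integral itself has size at least $c\omega_0^5$ at a nearby point. This proves (3.8).

**Step 4: choosing the points.** Start with $\zeta_0=0$. Suppose that $\zeta_0,\dots,\zeta_{l-1}$ and $s_1,\dots,s_{l-1}$ have been chosen so that the leading $l\times l$ minor in (3.7) is nonzero.

Since $|\mathcal Z|>r$, some $\mu$ with $\|\mu\|_1=1$ annihilates the span of
$$
1,\ h_1(\cdot,s_1),\ \dots,\ h_{l-1}(\cdot,s_{l-1}).
$$
Choose $s_l$ by (3.8). Subtract from $h_l(\cdot,s_l)$ its interpolant from this span at $\zeta_0,\dots,\zeta_{l-1}$.

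The residual has the same integral against $\mu$. So it has modulus at least $e^{-C\Lambda_0\log r}$ at some $\zeta_l\in\mathcal Z$. Its value there is the ratio of the next leading minor to the current one.

After $r$ steps, the determinant in (3.7) has modulus at least $e^{-Cr\Lambda_0\log r}$. Let $y^*$ be the resulting string. ∎

### 3.3. Nonlinearities of Arbitrary Size

Fix the choices made in Proposition 3.5. Call a dissipative map $\Psi$ *responsive* if, for every $\beta>1$,
$$
|D_r(\Psi)|\ge\exp\big(-r^{2+1/d}(\log r)^\beta\big)
$$
for all sufficiently large $r$ of the form $2^j$.

**Proposition 3.6.** *Suppose that Assumption 3.1 holds.*

1. *The map $\Psi_\theta$ is responsive for all real $\theta$ outside a set of Hausdorff dimension zero.*
2. *If $\Psi$ is responsive and $\Psi'$ is dissipative, then $(1-t)\Psi+t\Psi'$ is responsive for all $t\in[0,1]$ outside a set of Hausdorff dimension zero.*

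*Proof.* Fix an interval $I=[-\Theta,\Theta]$. The functions $\theta\mapsto D_r(\Psi_\theta)$ are holomorphic on a common connected neighborhood $\Omega$ of $I$. By (3.4) we may assume that they are bounded there by $e^{Cr^2}$.

Let $E\subset\Omega$ be the union of $I$ and a small closed disc about zero. By Proposition 3.5 and Cauchy's estimate, Lemma 3.3 applies with $\Lambda_r=Cr^{2+1/d}\log r$. For $r=2^j$ put
$$
E_j=\big\{\theta\in I:\ |D_r(\Psi_\theta)|\le e^{-(\log j)^2\Lambda_r}\big\}.
$$
Every measure $\mu$ as in Lemma 3.3 satisfies $\sum_j\mu(E_j)<\infty$. Hence $\mu(\limsup_jE_j)=0$.

By Frostman's lemma [24, Theorem 8.8], every Borel set of positive Hausdorff dimension carries such a measure. So $\limsup_jE_j$ has dimension zero. Outside this set, $\Psi_\theta$ is responsive. Letting $\Theta\to\infty$ through the integers proves the first statement.

For the second, use the same argument with $E=[0,1]$ and $\Lambda_r=\max\{Cr^2,-\log|D_r(\Psi)|\}$. ∎

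### 3.4. The Lower Bound

**Theorem 3.7.** *Let $\Sigma,\Gamma,\nu$ satisfy Assumption 1.1, and let $A,H,g$ satisfy Assumption 3.1. There is a set $\mathcal E\subset\mathbb R$ of Hausdorff dimension zero such that, for each $\theta\notin\mathcal E$, the following hold.*

1. *The model with $\Psi=\Psi_\theta$ satisfies (1.2) for all sufficiently small $\varepsilon$.*
2. *For any dissipative $\Psi'$, so does the model with $\Psi=(1-t)\Psi_\theta+t\Psi'$, for all $t\in[0,1]$ outside a set of Hausdorff dimension zero.*

*Proof.* By Theorem 2.4 and Proposition 3.6, it suffices to bound $\mathsf Q$ from below for a responsive $\Psi$. Let $r$ be a large power of two, and put
$$
\Lambda=r^{1+1/d}(\log r)^{1+1/(2d)},\qquad M=\lceil K\Lambda\rceil,\qquad\Lambda'=\Lambda+\delta M .
$$
The constants $\delta\le\min\{\delta_0,\frac14\}$ and $K\ge1$ are chosen in Step 3. Constants written $C$ do not depend on them, while constants written $C_*$ may.

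We condition on $M$ nearly zero observations followed by $m$ observations near $y^*$. Write these as $w=(y',y)$. Let $\mathcal Q$ be the real cube of half-width $\delta$ about $w^*=(0,y^*)$. Evaluate $N_i$ and $D$ at $(\lambda^{-M}\mathsf T_{y'}\rho,\ y)$, and put
$$
F(w)=(N_i/N_0)_{i=1}^r .
$$

**Step 1: the Jacobian is large on a substantial set.** On the complex cube of half-width $2\delta$, Lemma 3.2 and (3.4) give
$$
|N_i|\le e^{C\Lambda'},\qquad |D|\le e^{Cr\Lambda'}.
$$
On $\mathcal Q$, Lemma 3.2 and (3.1) give $N_0\ge e^{-C\Lambda'}$. At the center, $|D(w^*)|=|D_r(\Psi)|\ge e^{-r\Lambda}$.

For each $w\in\partial\mathcal Q$, apply Lemma 3.3 to $z\mapsto D(w^*+z(w-w^*))$ on $|z|<2$, with Lebesgue measure on $[0,1]$. It gives $|D|\ge e^{-Cr\Lambda'}$ for a set of $z\in[\frac12,1]$ of measure at least $\frac14$.

Integrate over these rays and use (3.3). We obtain a set $\mathcal G\subset\mathcal Q$ with
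$$
\mathrm{vol}(\mathcal G)\ge e^{-C_*M},\qquad\big|\det[\partial_{e_l}F_i]\big|\ge e^{-Cr\Lambda'}\ \text{ on }\mathcal G. \tag{3.9}
$$

**Step 2: preimages of small cubes are small.** We claim that for $v\in\mathbb R^r$ and $\ell\ge\vartheta^M$,
$$
\mathrm{vol}\{w\in\mathcal G:\ |F(w)-v|_\infty\le\ell\}\le\big(\ell\,e^{C\Lambda'}\big)^r. \tag{3.10}
$$

Replace each $N_i$ by its Taylor polynomial $\tilde N_i$ of total degree $r^4$ at $w^*$. Cauchy's estimate along complex rays bounds the error by $Ce^{C\Lambda'}(3/4)^{r^4}$ on the complex cube of half-width $3\delta/2$. Up to a factor $C_*$, the same bound holds on $\mathcal Q$ for the derivatives along the $e_l$.

Now $rM=o(r^4)$. So on $\mathcal G$, for large $r$, the map $\tilde F=(\tilde N_i/\tilde N_0)$ is within $\ell$ of $F$. Its Jacobian there is at least half the bound in (3.9).

Consider an affine plane parallel to $e_1,\dots,e_r$. By Bézout's theorem, any value of $\tilde F$ has at most $r^{4r}$ preimages in this plane with nonzero Jacobian. By the area formula, the section of the set in (3.10) by the plane has $r$-dimensional volume at most $(C\ell r^4e^{C\Lambda'})^r$.

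To integrate over the planes, choose for each $l$ a coordinate at which $|e_l|$ is largest. Each plane meeting $\mathcal Q$ has exactly one point that agrees with $w^*$ in those $r$ coordinates. The $e_l$ have disjoint supports, so that point is within $2\delta$ of $w^*$ in every coordinate. These points fill a transverse volume of at most one. Fubini's theorem gives (3.10).

**Step 3: comparison with the filter.** Let $n>M+m$, and let $\mathcal C$ be a set of at most $e^{r\Lambda}$ probability measures. Condition on the observations up to time $n-M-m$, and suppose that
$$
\pi:=\bar\pi_{n-M-m}\in\mathcal K .
$$
This event has probability at least $\frac12$. By Lemma 3.2 and (3.1), the next $M+m$ observations $w$ have conditional density at least $e^{-C_*M}$ on $\mathcal Q$. For $w\in\mathcal Q$ the same results give
$$
\|\bar\pi_n-\Phi(\rho;w)\|_1\le e^{Cr}\vartheta^M,\qquad\Phi(\rho;w)(\varphi_0)\ge e^{-Cr}.
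$$

The coordinates of $F(w)$ are the ratios $\Phi(\rho;w)(\varphi_{\zeta_i})/\Phi(\rho;w)(\varphi_0)$. Also $M/r\to\infty$. So if $d_{BL}(\bar\pi_n,\mu)\le\vartheta^M$ for some $\mu\in\mathcal C$, then
$$
\max_i\Big|F_i(w)-\frac{\mu(\varphi_{\zeta_i})}{\mu(\varphi_0)}\Big|\le e^{Cr}\vartheta^M .
$$
By (3.10), the set of $w\in\mathcal G$ for which this happens has volume at most
$$
e^{r\Lambda}\Big(e^{C\Lambda}\big(e^{C\delta}\vartheta\big)^M\Big)^r .
$$

First choose $\delta$ so that $e^{C\delta}\vartheta\le\vartheta^{1/2}$. Then choose $K$ so that the expression raised to the power $r$ is at most $e^{-2\Lambda}$. The volume is now at most $e^{-r\Lambda}$. For large $r$ this is less than half of $\mathrm{vol}(\mathcal G)$.

On the other half of $\mathcal G$ we have $d_{BL}(\bar\pi_n,\mathcal C)>\vartheta^M$. Therefore
$$
\mathbb E\,d_{BL}(\bar\pi_n,\mathcal C)\ge e^{-C_*\Lambda}\qquad\text{for all }n>M+m .
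$$

**Step 4: conclusion.** We have shown that $\mathsf Q(\varepsilon)\ge r\Lambda$ whenever $L>C_*\Lambda$. Take the largest power of two $r$ with this property. Then $\Lambda\ge cL$, and
$$
r\ge cL^{d/(d+1)}(\log L)^{-(2d+1)/(2d+2)}.
$$
Hence $\mathsf Q(\varepsilon)\ge L^\gamma/\log L$ for large $L$. ∎

**Remark 3.8.** A matrix $A$ as in Assumption 3.1 exists for every $H\ne0$. Take $A_1$ with distinct nonzero real eigenvalues, no right eigenvector in $\ker H$, and no left eigenvector in $\ker(H\Sigma)$. A small multiple of $A_1$ then works, because $V$ is close to $\Sigma$.

Letting $t\to1$ in Theorem 3.7 now shows that maps satisfying (1.2) are dense among all dissipative maps, in the norm $\sup_x|\Psi(x)|/(1+|x|)$. In particular, the exponent $\gamma$ is attained with a single scalar observation per step.

## 4. Filters with an Affine Analysis Step

For the model (1.1), the MFEnKF is defined as in [17], with $\Psi$ in the forecast step. Its mean after the $n$th analysis step is affine in $Y_n$. The coefficients depend only on the earlier observations. The following theorem uses no other property of the algorithm.

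**Theorem 4.1.** *Suppose that Assumption 1.1 holds. Let $\hat h_n=a_n+K_nY_n$, where $a_n$ and $K_n$ are Borel functions of $Y_1,\dots,Y_{n-1}$. If*
$$
\liminf_{n\to\infty}\mathbb E\Big[1\wedge\Big|\hat h_n-\int Hx\,\bar\pi_n(dx)\Big|\Big]=0,
$$
*then the stationary version of $(HX_n)$ is a Gaussian process. If in addition $H$ is injective, then $\Psi$ is affine almost everywhere.*

In particular, these conclusions hold if the 2-Wasserstein distance between the MFEnKF and the optimal filter tends to zero in probability.

*Proof.* For a prior $\pi$ and a single observation $y$, the posterior mean of $Hx$ is
$$
b_\pi(y)=y+\nabla_y\log\int\mathsf T_y\pi .
$$
Fix $y_1,\dots,y_{m-1}$, and let $\pi^*=\Phi(\rho;y_1,\dots,y_{m-1})$. We first show that $b_{\pi^*}$ is affine.

By Lemma 3.2 and (3.1), $\bar\pi_{n-1}$ lies in any given $L^1$-neighborhood of $\pi^*$ with probability bounded below, for all large $n$. To see this, require a long string of nearly zero observations, followed by observations near $y_1,\dots,y_{m-1}$.

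As $\pi\to\pi^*$ in $L^1$, both $b_\pi$ and the positive density $\int\mathsf T_y\pi$ converge locally uniformly in $y$. On any ball, the affine maps form a closed set for convergence in measure. So if $b_{\pi^*}$ were not affine, the expected error would be bounded away from zero, contrary to the hypothesis.

Now let $p(y_1,\dots,y_m)$ be the density of the observations under the prior $\rho$. Write $y'=(y_1,\dots,y_{m-1})$. We have shown that
$$
\log p(y)+\tfrac12|y|^2=f_0(y')+f_1(y')\cdot y_m+\tfrac12\,y_m\cdot f_2(y')\,y_m ,
$$
with $f_2$ symmetric. The left side is the logarithm of a Laplace transform, so it is convex. Convexity and integrability give $0\preceq f_2\prec I$.

Put $y_m=tv$, divide by $t^2$, and let $t\to\infty$. This shows that $v\cdot f_2(y')v$ is convex in $y'$. It is also bounded, so it is constant. Subtracting the quadratic term and dividing by $t$ then shows that both $f_1\cdot v$ and $-f_1\cdot v$ are convex. Hence $f_1$ is affine.

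So $Y_m$ is conditionally Gaussian given its predecessors, with affine mean and constant covariance. By induction, the observations are jointly Gaussian under the prior $\rho$. Dividing characteristic functions shows that $(HX_n)_{n\ge1}$ is Gaussian as well.

The signal satisfies a drift condition, and a minorization condition on balls. Its law therefore converges in total variation to the unique invariant law [25]. Shifting time to infinity proves the first statement.

If $H$ is injective, then $(X_1,X_2)$ is Gaussian under the prior $\rho$. Thus $\Psi(x)=\mathbb E[X_2\mid X_1=x]$ is affine almost everywhere. ∎

## 5. Conclusions

For dissipative signals with nondegenerate Gaussian noise, the optimal filter can be tracked for all time with $O(L^{2-1/(d+1)})$ bits. For a dense class of nonlinear dynamics, no description of the filter is shorter by more than a factor of order $\log L$. In that class, a nearly optimal replacement for the Gaussian manifold is a linear space that moves with the most recent observations.

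These results have limits. The lower bound holds outside an exceptional set that we do not identify, so it does not certify any prescribed nonlinear map. Some exceptions are unavoidable, since $\theta=0$ is one. The upper bound counts only the memory carried between steps. It does not count the work or workspace needed to compute the moving basis, and its constant may grow quickly with $d$.

Continuous-time observations remain open. There a finite window of data is already infinite-dimensional, and the exponent may be different.

## Appendix A. Two Analytic Estimates

*Proof of Lemma 2.1.* The operator $\mathsf P$ on $\mathcal H$ is unitarily equivalent to the operator on $L^2(\mathbb R^d)$ with kernel
$$
K(x',x)=e^{\kappa|x'|^2}q(x,x')\,e^{-\kappa|x|^2}.
$$
Choose $a'\in(a,1)$. Dissipativity gives
$$
|x'|^2\le a'^2|x|^2+C|x'-\Psi(x)|^2+C .
$$
Define $c>0$ by $(\kappa+c)a'^2=\kappa-c$, and multiply this inequality by $\kappa+c$. For small $\kappa$, the Gaussian factor in $q$ absorbs the middle term on the right. Hence
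$$
|K(x'+iv,x)|\le Ce^{-c|x|^2-c|x'|^2+C|v|^2}. \tag{A.1}
$$

This gives the bound on $\|\mathsf P\mu\|_{\mathcal H}$. It also gives
$$
\int q(x,x')e^{\kappa|x'|^2}dx'\le\tfrac12e^{\kappa|x|^2}+C,
$$
and hence the moment bound.

Let $u=Kf$ with $\|f\|_{L^2}\le1$. By (A.1) and a contour shift,
$$
|u(x)|\le Ce^{-c|x|^2},\qquad|\hat u(\omega)|\le Ce^{-c|\omega|^2}.
$$
On $[-R,R]^d$, the function $u$ differs from its $2R$-periodization by at most $Ce^{-cR^2}$. The periodization has Fourier coefficients $(2R)^{-d}\hat u(\pi n/R)$.

Keep the modes with $|n|_\infty\le R^2$, and set the result to zero outside the cube. This approximates $u$ within $Ce^{-cR^2}$ in $L^2$, from a fixed space of dimension at most $(2R^2+1)^d$. The singular value bound follows.

An affine family is uniformly dissipative on a real neighborhood of the interval. For complex $t$, the modulus of $q$ gains a factor of at most $\exp(C|\mathrm{Im}\,t|^2(1+|x|^2))$. So (A.1) persists, with a smaller $c$, for small $|\mathrm{Im}\,t|$. The kernel is then holomorphic in $t$ in the Hilbert–Schmidt norm. ∎

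*Proof of Lemma 3.3.* The function $u=\Lambda^{-1}\log|f|-1$ is subharmonic and nonpositive, and $\sup_Eu\ge-2$. Such functions form a relatively compact family in $L^1_{\rm loc}(\Omega)$ [16, Theorem 4.1.9].

Fix an open set $U$ with $E\subset U\Subset\Omega$. The Riesz measure $\sigma$ of $u$ on $U$ then has bounded mass. The function
$$
u(z)-\int_U\log|z-z'|\,\sigma(dz')
$$
is harmonic on $U$ and bounded in $L^1(U)$. So it is bounded on $E$.

If $\sigma=0$, then $u$ is bounded on $E$ and we are done. Otherwise choose $c$, independent of $f$, with $c\,\sigma(U)\le\beta/2$. Jensen's inequality gives
$$
e^{-cu(z)}\le C\int_U\big(1+|z-z'|^{-\beta/2}\big)\frac{\sigma(dz')}{\sigma(U)}\qquad(z\in E).
$$
The hypothesis on $\mu$ bounds the $\mu$-integral of the right side. Markov's inequality completes the proof. ∎
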